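\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{polyrule}{Rule}[section]

\newenvironment{proofclaim}{\noindent\emph{Proof.}}{\hfill$\diamond$\medskip}

\newcommand{\rBIT}{\textsc{$r$-Dense Betweenness}}
\newcommand{\rTFAST}{\textsc{$r$-Dense Transitive Feedback Arc Set}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\score}{\mathrm{score}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Conditional kernel lower bounds for weakly fragile dense ranking $r$-CSPs ($r \ge 4$), and two matching kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

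\maketitle

\begin{abstract}
\noindent In a \emph{dense ranking $r$-CSP}, each $r$-subset of a set of $n$ vertices carries one constraint on its relative order, and one asks for a ranking that violates at most $k$ constraints. Perez~\cite{Per12} gave kernels with $O(k)$ vertices for \rBIT{} and \rTFAST{}. We study how far this can be improved for fixed $r \ge 4$. Both problems are \emph{weakly fragile}. Under the Satisfiability Hypothesis, we prove that no weakly fragile dense ranking $r$-CSP has a kernel with $O(k^{1/(r-1)-\epsilon})$ vertices, or an algorithm running in time $2^{O(k^{1/(r-1)-\epsilon})}n^{O(1)}$. For kernels from which solutions can be recovered, the vertex bound also follows from $\mathrm{NP} \not\subseteq \mathrm{coNP/poly}$. We then match the exponent. All these problems can be solved in time $2^{O(k^{1/(r-1)})}n^{O(1)}$, and the two named problems have kernels with $O(k^{1/(r-1)})$ vertices, in which the parameter grows by at most a constant factor.
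\end{abstract}

\section*{Introduction}

A \emph{kernel} for a parameterized problem is a polynomial-time algorithm that turns an instance $(I,k)$ into an equivalent instance $(I',k')$ of the same problem, with $|I'|$ and $k'$ bounded by a function of $k$. Its quality is often measured by the number of vertices of $I'$. The usual lower bound methods~\cite{DvM14} count bits, however, and they need not give the right number of vertices. We use running time instead, through the \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH90}: there is no $\epsilon>0$ such that \textsc{3-Sat} on formulas with $s$ clauses can be decided in time $2^{O(s^{1-\epsilon})}$. We do not assume the stronger Exponential Time Hypothesis. The recently reported subexponential algorithms for \textsc{3-Sat} contradict that hypothesis, but not SH (see~\cite{KPSXZ26,MIT26}). \\

Our subject is dense ranking $r$-CSPs. Such a problem is specified by a set of satisfiable predicates on the relative order of $r$ arguments. An instance applies one of them to every $r$-set of vertices, with the arguments listed in any order, and the question is whether some ranking violates at most $k$ of these constraints. \textsc{Feedback Arc Set in Tournaments} (FAST, $r=2$) and \textsc{Dense Betweenness} ($r=3$) are the basic examples. Their versions of arity $r$ are \rTFAST{} ($r$-TFAST) and \rBIT{} ($r$-BIT). All of them are \emph{weakly fragile} in the sense of Karpinski and Schudy~\cite{KS11}: a satisfied constraint becomes violated if one swaps its first two vertices, swaps its last two, or moves an end vertex to the other end. \\

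\noindent\textbf{Related results.} FAST and \textsc{Dense Betweenness} have kernels with $O(k)$ vertices~\cite{BFG11,PPT11}. Perez~\cite{Per12} extended this to all \emph{simply characterized} problems with a constant-factor approximation. He obtained $(2+\epsilon)rk+2r$ vertices for $r$-BIT and $(2+\epsilon)k+r+1$ vertices for $r$-TFAST, and asked about kernels for weakly fragile problems. We know of no smaller published kernels for these two problems when $r\ge 4$. After his reduction, an instance can be written with $O(k\log k)$ bits, by listing the constraints violated by an approximate solution. A general instance on $N$ vertices takes $\Theta(N^r)$ bits. So comparing bit sizes cannot exclude any exponent above $1/r$ for the number of vertices.

Weakly fragile problems have a PTAS~\cite{KS11}. After the subexponential algorithm of Alon, Lokshtanov and Saurabh~\cite{ALS09}, FAST was solved in time $2^{O(\sqrt k)}n^{O(1)}$~\cite{Fei09,KS10}, and \textsc{Dense Betweenness} in randomized time $2^{O(\sqrt{k/n})}n^{O(1)}$~\cite{KS10}. Both bounds are at most $2^{O(k^{1/r})}n^{O(1)}$, which again points to the exponent $1/r$. The closest lower bound is due to Kim and Gon\c{c}alves~\cite{KG12}. They showed that a $2^{o(n\log n)}$ algorithm for ordering constraints of arity four, on instances that need not be dense, yields a subexponential algorithm for \textsc{3-Sat}. \\

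\noindent\textbf{Our results.} For every fixed $r\ge4$ we obtain the exponent $1/(r-1)$. Assuming SH, no weakly fragile dense ranking $r$-CSP has a kernel with $O(k^{1/(r-1)-\epsilon})$ vertices, or an algorithm with running time $2^{O(k^{1/(r-1)-\epsilon})}n^{O(1)}$ (Theorem~\ref{thm:lower}). Nothing is required of the reduction rules or of $k'$. In particular, under SH the running times known for $r=2,3$ do not extend to any larger arity. For kernels that lift solutions, the vertex bound also holds under $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

Section~\ref{sec:upper} gives matching upper bounds. Every weakly fragile problem can be solved in time $2^{O(k^{1/(r-1)})}n^{O(1)}$ (Theorem~\ref{thm:algo}). Moreover, $r$-BIT and $r$-TFAST have kernels with $O(k^{1/(r-1)})$ vertices and $k'=O(k)$ (Theorem~\ref{thm:kernel}). Their output is an ordinary dense instance, with no weights or annotations. The definition of a kernel in~\cite{Per12} also asks that $k'\le k$. Our lower bounds cover that definition, but our two kernels need not meet this extra condition.

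\section{Preliminaries}

The arity $r\ge4$ is fixed throughout, and hidden constants depend only on the problem. A \emph{ranking} of an $n$-set $V$ is a bijection $V\to[n]=\{1,\dots,n\}$. The \emph{distance} between two rankings is the number of pairs that they order differently.

A \emph{predicate} is a non-empty set $P$ of linear orders on $r$ arguments. A ranking \emph{satisfies} the constraint $P(v_1,\dots,v_r)$ if the order it induces on the arguments belongs to $P$. A dense ranking $r$-CSP $\Pi$ is a non-empty set of predicates. An instance $R=(V,c)$ gives each $r$-set $S\subseteq V$ one constraint $c(S)$, namely a predicate of $\Pi$ applied to some listing of $S$. We write $\cost(\sigma)$ for the number of constraints violated by $\sigma$, and $\opt(R)$ for the least cost. A \emph{solution} of $(R,k)$ is a ranking of cost at most $k$.

The problem $\Pi$ is \emph{weakly fragile} if each of the following moves turns every order satisfying a constraint into one violating it: swapping the first two vertices, swapping the last two, moving the first to the end, moving the last to the front. Our two main examples follow. \\

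\fbox{\begin{minipage}{0.9\textwidth}
\rBIT{} ($r$-BIT):\\
\textbf{Input}: A set $V$ and two selected vertices in each $r$-set $S\subseteq V$. A ranking satisfies $S$ if these two vertices are the first and last of $S$, in either order.\\
\textbf{Parameter}: $k$.\\
\textbf{Question}: Is there a ranking of cost at most $k$?
\end{minipage}}
\\[0.4cm]

\fbox{\begin{minipage}{0.9\textwidth}
\rTFAST{} ($r$-TFAST):\\
\textbf{Input}: A set $V$ and a linear order on each $r$-set $S\subseteq V$. A ranking satisfies $S$ if it induces this order.\\
\textbf{Parameter}: $k$.\\
\textbf{Question}: Is there a ranking of cost at most $k$?
\end{minipage}}
\\[0.3cm]

A kernel \emph{lifts solutions} if a solution of its input can be computed in polynomial time from that input and any solution of its output. We use two known results. The first is Theorem~4 in the arXiv version of~\cite{KS11}, with the derandomization given there.

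\begin{theorem}[Karpinski and Schudy~\cite{KS11}]
\label{thm:KS}
For every weakly fragile dense ranking $r$-CSP, one can compute in polynomial time a list of rankings, one of which has cost at most $2\,\opt(R)$ and is at distance $O(\opt(R)/n^{r-2})$ from an optimal ranking.
\end{theorem}

\begin{theorem}[Drucker~\cite{Dru13}]
\label{thm:Drucker}
Let $\epsilon>0$. Suppose that a randomized polynomial-time algorithm, given any satisfiable $3$-CNF formula of length $L$, finds a satisfying assignment with probability at least $2^{-L^{1-\epsilon}}$. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
\end{theorem}

\noindent\textbf{Partially ordered instances.} Let $\prec$ be a partial order on the vertices. A pair of incomparable vertices is \emph{free}, and a \emph{chain} is a set with no free pair. The \emph{core} of a set is the union of the free pairs that it contains. For a ranking $\rho$, let $X(\rho)$ be the set of comparable pairs that $\rho$ puts in the wrong order. We call $\rho$ an \emph{extension} if $X(\rho)=\emptyset$.

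Fix one predicate $P$ of $\Pi$, and call it \emph{symmetric} if it is closed under reversing orders. Number its arguments so that the increasing order belongs to $P$ and, if $P$ is not symmetric, so that the decreasing order does not. The \emph{standard constraint} of a chain $v_1\prec\dots\prec v_r$ is $P(v_1,\dots,v_r)$. A ranking $\rho$ is \emph{oriented} if $P$ is not symmetric, or if $X(\rho)$ contains at most half of the comparable pairs. In an instance that only uses $P$, any ranking can be oriented at no cost, by reversing it if necessary.

\section{Rigidity and lower bounds}
\label{sec:lower}

In this section $\Pi$ is any weakly fragile problem. We first show that standard constraints enforce a partial order with few free pairs. The case distinction in the proof follows~\cite[Lemma~10]{KS11}.

\begin{lemma}[Rigidity]
\label{lem:rigid}
There are constants $\gamma,\delta>0$ with the following property. Let $\prec$ be a partial order on $N\ge1/\delta$ vertices, each lying in at most $\delta N$ free pairs. Then every oriented ranking $\rho$ violates the standard constraints of at least $\gamma|X(\rho)|N^{r-2}$ chains of size $r$.
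\end{lemma}

\begin{proof}
Let $w=9r^2$, and let $W$ be a chain of size $w$ in which $\rho$ satisfies all standard constraints. We claim that $\rho$ is increasing on $W$, or else $P$ is symmetric and $\rho$ is decreasing on $W$.

By the Erd\H{o}s--Szekeres theorem, $\rho$ is monotone on some $3r$ vertices of $W$. If it is decreasing there, then $P$ is symmetric, and we argue with the reverse of $\rho$. So let $U\subseteq W$ be a maximal set on which $\rho$ is increasing, with $|U|\ge3r$, and suppose that $x\in W\setminus U$. The vertices of $U$ inverted with $x$ form a non-empty interval $I$ of $U$, on one side of $x$. If $|I|\ge r-1$, take $x$ and $r-1$ vertices of $I$. On this set, $\rho$ moves one end to the other. Otherwise take $x$, one vertex of $I$, and $r-2$ vertices of $U$ that are all before $I$ or all after $I$. On this set, $\rho$ swaps the last two or the first two vertices. Both cases contradict weak fragility, which proves the claim.

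Set $\delta=1/(100w)$. A chain of size less than $w$ can be enlarged by one vertex in at least $N/2$ ways. So each pair of $X(\rho)$ lies in $\Omega(N^{w-2})$ chains of size $w$. If $P$ is symmetric, at least $0.24N^2$ comparable pairs are outside $X(\rho)$, and at least $N^2/5$ of them form a chain of size four with the given pair. Hence the given pair lies in $\Omega(N^{w-2})$ chains of size $w$ on which $\rho$ is not monotone.

In both cases, $\Omega(|X(\rho)|N^{w-2})$ chains of size $w$ contain a violated standard constraint. Each $r$-set lies in at most $N^{w-r}$ of them.
\end{proof}

We reduce from \textsc{Max-Cut}. A graph vertex is represented by a local choice between two orders, which adds only $O(N^{r-2})$ to the parameter. As in~\cite{KG12}, one constraint reads two distant comparisons, and this is where $r\ge4$ is needed. Unused constraints are made to cancel inside blocks of vertices, an exact version of the blow-up idea of Ailon and Alon~\cite{AA07}. \\

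\noindent\textbf{Construction.} Let $G$ be a simple graph on $[s]$. By adding isolated vertices we may assume that $s$ is large. A \emph{block} is a sequence of $h=(r!)^2$ new vertices. Note that $r!$ divides $\binom hj=\frac hj\binom{h-1}{j-1}$ for $1\le j\le r$. The ranking $\sigma$ lists the blocks
$$A_i,\ B_i,\ F_i^1,\ \dots,\ F_i^{r-4}$$
for $i=1,\dots,s$ in turn, followed by $\lceil s^{1-1/r}\rceil$ more blocks, whose union is $D$. There are $N=\Theta(s)$ vertices, and we put
$$g=\binom{|D|}{r-2}=\Theta(s^{r-3+2/r}).$$
The partial order $\prec$ is obtained from $\sigma$ by making all pairs between $A_i$ and $B_i$ free, for every $i$. An extension is \emph{pure} if each $A_i$ is entirely before or entirely after $B_i$. Pure rankings correspond to cuts of $G$, and $\sigma$ corresponds to the empty cut.

We divide the $r$-sets that are not chains into \emph{classes}. Two sets are in the same class if they have equally many vertices in each block and, unless they are equal to their cores, have the same core. The size of a class is a non-empty product of numbers $\binom hj$ with $1\le j\le r$. It is therefore bounded, and divisible by $r!$. The instance $R_G$ has four kinds of constraints.

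\begin{enumerate}[(i)]
\item Each chain gets its standard constraint.

\item \emph{Edge constraints.} For each edge $ij$ with $i<j$, consider the $h^r$ sets formed by $a\in A_i$, $b\in B_i$, $f_1\in F_i^1,\dots,f_{r-4}\in F_i^{r-4}$, $a'\in A_j$ and $b'\in B_j$. Half of them get $P(a,b,f_1,\dots,f_{r-4},b',a')$. The other half get $P(b,a,f_1,\dots,f_{r-4},a',b')$.

\item \emph{Glue constraints.} For each $i$ and all $z_1\prec\dots\prec z_{r-2}$ in $D$, we use
$$P(\max A_i,\min B_i,z_1,\dots,z_{r-2})\quad\text{and}\quad P(\max B_i,\min A_i,z_1,\dots,z_{r-2}).$$

\item \emph{Neutral constraints.} The sets in (ii) and (iii) form whole classes. In each remaining class, we use the $r!$ constraints $P(v_{\nu(1)},\dots,v_{\nu(r)})$ equally often. Here $v_1,\dots,v_r$ lists the set in the order $\sigma$, and $\nu$ ranges over the permutations of $[r]$.
\end{enumerate}

\begin{lemma}
\label{lem:pure}
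There is $\theta\in\{h^r/2,h^r\}$ such that a pure ranking whose cut has $\ell$ edges has cost $\cost(\sigma)-\theta\ell$. Moreover, $\cost(\sigma)=O(s^{r-1})$.
\end{lemma}

\begin{proof}
A pure ranking satisfies all chains and, by weak fragility, exactly $g$ glue constraints for each $i$. Relative to $\sigma$, it permutes all members of a class in the same way. So it satisfies exactly a fraction $|P|/r!$ of each neutral class.

If an edge is not cut, each of its constraints is one end swap away from the increasing order of its arguments, and is violated. If it is cut, half of its constraints have their arguments in increasing order. In the other half both end pairs are swapped, and whether this order is satisfying depends only on $P$. This defines $\theta$. Finally, there are $O(s)$ free pairs, so only $O(sN^{r-2})$ sets are not chains.
\end{proof}

\begin{lemma}
\label{lem:purify}
Given any ranking $\rho$ of $R_G$, one can compute in polynomial time a pure ranking $\rho^*$ with $\cost(\rho^*)\le\cost(\rho)$.
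\end{lemma}

\begin{proof}
We may assume that $\rho$ is oriented. Let $X=X(\rho)$. An index $i$ is \emph{spoiled} if $A_i\cup B_i$ contains a pair of $X$. It is \emph{mixed} if it is not spoiled and $\rho$ interleaves $A_i$ and $B_i$. At most $|X|$ indices are spoiled; let $y$ be the number of mixed ones. Let $\rho^*$ be the pure ranking that orders $A_i\cup B_i$ as $\sigma$ does if $i$ is spoiled or mixed, and as $\rho$ does otherwise.

A comparable pair lies in $O(s^{r-3})$ sets that are not chains. Indeed, such a set contains one of the $O(1)$ free pairs that meet the given pair, or one of the $O(s)$ free pairs disjoint from it. Call a class \emph{damaged} if one of its members contains a pair of $X$. The damaged classes then have $O(|X|s^{r-3})$ members in total. We compare $\rho$ and $\rho^*$ on each kind of constraint.

\begin{itemize}
\item By Lemma~\ref{lem:rigid}, $\rho$ violates at least $\gamma|X|N^{r-2}$ chains, whereas $\rho^*$ violates none.

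\item For each $i$, the ranking $\rho^*$ satisfies $g$ glue constraints. Outside damaged classes, $\rho$ satisfies a glue constraint exactly when it puts the first argument before the second. So it satisfies at most $2g$ of these if $i$ is spoiled, none if $i$ is mixed, and at most $g$ otherwise.

\item Consider an undamaged neutral class whose members differ from their common core. The ranking $\rho$ permutes all these members in the same way, so it satisfies as many of them as $\rho^*$.

\item There remain the edge constraints and the neutral sets equal to their cores. Each $A_i\cup B_i$ meets $O(s)$ of the former and $O(s^{r/2-1})$ of the latter, hence $O(s^{r-3})$ in all. Such a set is ordered identically by $\rho$ and $\rho^*$, unless it contains a pair of $X$ or meets $A_i\cup B_i$ for a spoiled or mixed $i$.
\end{itemize}

Altogether,
$$\cost(\rho)-\cost(\rho^*)\ \ge\ |X|(\gamma N^{r-2}-g)+yg-O\big((|X|+y)s^{r-3}\big).$$
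Since $s^{r-3}=o(g)$ and $g=o(N^{r-2})$, this is non-negative for large $s$.
\end{proof}

We can now prove the lower bounds. Part (iii) excludes short witnesses through Theorem~\ref{thm:Drucker}, in the spirit of Drucker, Nederlof and Santhanam~\cite{DNS16}.

\begin{theorem}
\label{thm:lower}
Let $\Pi$ be a weakly fragile dense ranking $r$-CSP with $r\ge4$, and let $0<\epsilon<1/(r-1)$.
\begin{enumerate}[(i)]
\item Assuming SH, $\Pi$ cannot be solved in time $2^{O(k^{1/(r-1)-\epsilon})}n^{O(1)}$.
\item Assuming SH, $\Pi$ has no kernel with $O(k^{1/(r-1)-\epsilon})$ vertices.
\item Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, $\Pi$ has no kernel with $O(k^{1/(r-1)-\epsilon})$ vertices that lifts solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a $3$-CNF formula with $s$ clauses. The textbook reduction through \textsc{Not-All-Equal 3-Sat}~\cite{Pap94} gives an equivalent \textsc{Max-Cut} instance on a multigraph with $O(s)$ vertices and edges. Replacing each edge by a path of length three gives an equivalent instance $(G,\ell)$ with $G$ simple, still on $O(s)$ vertices. A cut with at least $\ell$ edges yields a satisfying assignment in polynomial time.

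Set $k=\cost(\sigma)-\theta\ell=O(s^{r-1})$. By Lemmas~\ref{lem:pure} and~\ref{lem:purify}, $(R_G,k)$ has a solution if and only if the formula is satisfiable, and any solution yields a satisfying assignment. Note that $k^{1/(r-1)-\epsilon}=O(s^{1-\epsilon})$. This proves (i).

A kernel as in (ii) would output an instance with only $2^{O(s^{1-\epsilon}\log s)}$ rankings, and trying them all contradicts SH. For (iii), choose one of these rankings uniformly at random and lift it if it is a solution. For large $s$, this finds a satisfying assignment of a satisfiable formula with probability at least $2^{-s^{1-\epsilon/2}}$. So Theorem~\ref{thm:Drucker} applies.
\end{proof}

\section{Matching upper bounds for several ranking $r$-CSPs}
\label{sec:upper}

For an instance with $n$ vertices and $k\ge1$, we write $m=\lceil k^{1/(r-1)}\rceil$ and $t=k/n^{r-2}$.

\subsection{Weakly fragile problems}

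We show that only $O(t)$ pairs are in doubt when $n$ is large compared with $m$. For $r\le3$, Karpinski and Schudy~\cite{KS10} bound the displacement of a vertex by its share of the cost plus the number of vertices that cross a position. They bound the latter by $O(\sqrt t)$ at every position. We start from the same idea, but need local bounds whose \emph{sum} is $O(t)$.

\begin{lemma}
\label{lem:free}
Let $\Pi$ be weakly fragile. For every constant $C_0$ there is a constant $C_1$ such that the following holds when $n\ge C_1m$. Given a ranking $\sigma$ of cost at most $2k$, one can compute in polynomial time a partial order with $O(t)$ free pairs, which is extended by $\sigma$ and by every optimal ranking at distance at most $C_0t$ from $\sigma$.
\end{lemma}

\begin{proof}
Identify $V$ with $[n]$ through $\sigma$. An \emph{inversion} of a ranking is a pair that it orders differently from $\sigma$. Let $\pi$ be an optimal ranking with at most $C_0t$ inversions. We have $n\ge C_1$ and $t\le n/C_1^{r-1}$.

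For a vertex $u$, let $\beta(u)n^{r-2}$ be the number of constraints that contain $u$ and are violated by $\sigma$. Thus $\sum_u\beta(u)\le2rt$. For a set $X$ of pairs, let $\beta(X)n^{r-2}$ be the number of constraints that contain a pair of $X$ and are violated by $\sigma$.

\begin{claim}
\label{claim:exchange}
Let $\pi'$ be any ranking. Let $X^-$ be the set of inversions of $\pi$ but not of $\pi'$, and $X^+$ the set of inversions of $\pi'$ but not of $\pi$. Then $|X^-|=O(|X^+|+\beta(X^-))$.
\end{claim}

\begin{proofclaim}
We may assume $|X^+|\le|X^-|$. Let $Y$ be the set of vertices lying in an inversion of $\pi$ or $\pi'$. Then $|Y|\le4C_0t$, which is an arbitrarily small fraction of $n$ when $C_1$ is large.

Let $\{u,v\}\in X^-$ with $u<v$. Every vertex between $u$ and $v$ is in $Y$, so there are at least $n/3$ vertices outside $Y$ that are all before $u$ or all after $v$. Add any $r-2$ of them to $\{u,v\}$. On the resulting set $\pi'$ agrees with $\sigma$, whereas $\pi$ swaps two vertices at one end. If $\sigma$ satisfies this set, then $\pi'$ does and $\pi$ does not. Different pairs give different sets. Hence, in passing from $\pi$ to $\pi'$, we gain at least
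$$|X^-|\binom{\lceil n/3\rceil}{r-2}-\beta(X^-)n^{r-2}$$
constraints.

A constraint that we lose contains a pair of $X^+$ or of $X^-$. In the second case, either $\sigma$ violates it, or it contains an inversion of $\pi'$ and hence a third vertex of $Y$. So we lose at most
$$|X^+|n^{r-2}+\beta(X^-)n^{r-2}+|X^-||Y|n^{r-3}$$
constraints. Since $\pi$ is optimal, the gain is at most the loss. For large $C_1$, the last term is at most half of $|X^-|\binom{\lceil n/3\rceil}{r-2}$, and the claim follows.
\end{proofclaim}

A vertex $u$ \emph{crosses} $p\in[n]$ if $u\le p<\pi(u)$ or $\pi(u)\le p<u$. Equally many vertices cross $p$ in the two directions. Let $f(p)$ be this common number. There is an integer constant $a\ge1$ such that
\begin{align}
|\pi(u)-u|&\le a\big(\beta(u)+f(u)\big)&&\text{for every vertex }u,\label{eq:move}\\
\mathrm{inv}(J)&\le a\sum_{u\in J}\min\{\beta(u),|J|\}&&\text{for every set $J$ that is consecutive in }\pi,\label{eq:sort}
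\end{align}
where $\mathrm{inv}(J)$ counts the inversions of $\pi$ inside $J$.

For~\eqref{eq:move}, apply Claim~\ref{claim:exchange} to the ranking obtained by moving $u$ to position $u$. Then $|X^-|+|X^+|=|\pi(u)-u|$ and $\beta(X^-)\le\beta(u)$. If $\pi(u)<u$, a new inversion $\{u,v\}$ has $\pi(v)\le u<v$. If $\pi(u)>u$, it has $v<u\le\pi(v)$; all but at most one of these $v$ cross $u$ to the right, and so does $u$ itself. In both cases $|X^+|\le f(u)$. For~\eqref{eq:sort}, apply the claim to the ranking obtained by sorting $J$. Then $X^+=\emptyset$, and the pairs at a vertex $u$ contribute at most $\min\{\beta(u),|J|\}$ to $\beta(X^-)$.

We now define a bound on $f$ that can be computed without knowing $\pi$. Let
$$\Psi(p,L)=\sum_{u\,:\,|u-p|\le12a(L+\beta(u))}\min\{\beta(u),L\},$$
and let $\bar f(p)$ be the largest $L\in\{0,\dots,n\}$ with $L^2\le36a^2\Psi(p,L)$.

\begin{claim}
\label{claim:flow}
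For every $p$, we have $f(p)\le\bar f(p)$.
\end{claim}

\begin{proofclaim}
Assume $f(p)\ge1$. Choose $z\in[n]$ maximizing $f(z)-|z-p|/(2a)$, and let $L=f(z)$. Then $L\ge f(p)$, $|z-p|\le2aL$, and $f(u)\le L+|u-z|/(2a)$ for all $u$. By~\eqref{eq:move},
$$|\pi(u)-u|\le a(\beta(u)+L)+|u-z|/2 .$$
If $u$ crosses $z$, then $|u-z|$ and $|\pi(u)-z|$ are at most $|\pi(u)-u|$, which is therefore at most $2a(\beta(u)+L)$. If $u$ lies in $J=\{u:|\pi(u)-z|\le4aL\}$, then the same inequality gives $|u-z|\le10aL+2a\beta(u)$. In both cases $u$ appears in the sum $\Psi(p,L)$.

If at least $L/2$ vertices crossing $z$ have $\beta(u)>L$, then $\Psi(p,L)\ge L^2/2$. Otherwise, at least $L/2$ of those crossing in each direction have $\beta(u)\le L$, and so lie in $J$. Two vertices that cross in opposite directions form an inversion. Since $|J|\le9aL$, inequality~\eqref{eq:sort} gives $L^2/4\le\mathrm{inv}(J)\le9a^2\Psi(p,L)$. In either case $\bar f(p)\ge L$.
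\end{proofclaim}

\begin{claim}
\label{claim:sum}
We have $\sum_p\bar f(p)=O(t)$.
\end{claim}

\begin{proofclaim}
We use Vitali's covering argument. When $\bar f(p)\ge1$, let $I_p$ be the closed real interval with center $p$ and radius $12a\bar f(p)$. Scan these intervals by decreasing radius, and keep each one that is disjoint from those already kept. Let $Q$ be the set of centers kept. Every $p$ with $\bar f(p)\ge1$ is within distance $24a\bar f(z)$ of some $z\in Q$ with $\bar f(z)\ge\bar f(p)$. Hence
$$\sum_p\bar f(p)\le49a\sum_{z\in Q}\bar f(z)^2=O\Big(\sum_{z\in Q}\Psi(z,\bar f(z))\Big).$$
A vertex $u$ appears in $\Psi(z,\bar f(z))$ exactly when $I_z$ meets the interval with center $u$ and radius $12a\beta(u)$. The kept intervals contained in this one satisfy $\sum\bar f(z)\le\beta(u)$, and at most two other kept intervals meet it. So $u$ contributes at most $3\beta(u)$ to the last sum.
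\end{proofclaim}

Let $d(u)=a(\beta(u)+\bar f(u))$, and put $u\prec v$ if $u+d(u)<v-d(v)$. Clearly $\sigma$ extends $\prec$, and so does $\pi$ by~\eqref{eq:move} and Claim~\ref{claim:flow}. A free pair satisfies $|u-v|\le2\max\{d(u),d(v)\}$. So there are at most $4\sum_ud(u)$ free pairs, which is $O(t)$ by Claim~\ref{claim:sum}.
\end{proof}

\begin{theorem}
\label{thm:algo}
Every weakly fragile dense ranking $r$-CSP with $r\ge4$ can be solved in time $2^{O(k^{1/(r-1)})}n^{O(1)}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:KS} settles the case $k=0$. Otherwise we try each ranking $\sigma$ of cost at most $2k$ in its list. If a solution exists, one such $\sigma$ is at distance at most $K=\lfloor C_0t\rfloor$ from an optimal ranking, for a constant $C_0$.

If $n\ge C_1m$, we apply Lemma~\ref{lem:free} and try all ways to order the free pairs. There are $2^{O(t)}=2^{O(m)}$ of them. If $n<C_1m$, we enumerate all rankings within distance $K$ of $\sigma$ through their inversion tables. There are at most $\binom{n+K}{n}\le(3+3K/n)^n$ of them. Since $K/n\le C_0(m/n)^{r-1}$, the logarithm of this number is $O(n+n\log(1+m/n))=O(m)$.
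\end{proof}

\subsection{$r$-BIT and $r$-TFAST}

Now let $\Pi$ be one of these two problems. An $r$-set can carry $q$ different constraints, with $q=\binom r2$ or $q=r!$ respectively, and every ranking satisfies exactly one of them.

Suppose that $n\ge m$, and that we have a partial order $\prec$ with $e$ free pairs, where $1\le e=O(t)$. Suppose also that it is extended by a known ranking $\sigma$ and by some optimal ranking. A vertex is \emph{active} if it lies in a free pair, and \emph{passive} otherwise. We cannot simply delete the passive vertices, because the order of a free pair may affect $\Theta(n^{r-2})$ constraints. On $O(m)$ vertices there is not enough room for these at a single pair. We therefore spread them over copies of the active vertices, and add constraints that make the copies act together.

\subsubsection{The reduced instance}

Let $\lambda=\lceil n/m\rceil$, and let $b$ be the least positive multiple of $q$ with $b^2\ge q\lambda^{r-2}$. Then
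\begin{equation}
\label{eq:b}
b^2e=O(m)\qquad\text{and}\qquad qn^{r-2}/b^2\le m^{r-2}.
\end{equation}
Split the passive vertices into $O(m+e)=O(m)$ \emph{groups}, each consisting of at most $\lambda$ vertices that are consecutive in $\sigma$. We form a partially ordered set $(V',\prec)$ as follows. Each active vertex $u$ is replaced by a chain of \emph{copies} $u^1\prec\dots\prec u^b$. Each group is replaced by a chain of $qr$ vertices. Different chains compare as the objects they replace. Finally, a chain $D$ of $Cm$ vertices is added after everything else.

Here $C$ is a large constant. Hidden constants do not depend on $C$ until the proof of Theorem~\ref{thm:kernel}. Let $N=|V'|$. There are $O(m)$ vertices outside $D$, and $b^2e=O(m)$ free pairs. A \emph{transversal} of a set of active vertices consists of one copy of each.

\begin{definition}
A subset $T$ of $V$ or $V'$ with $2\le|T|\le r$ is \emph{tangled} if it equals its core and, when $|T|=r$, contains two disjoint free pairs.
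\end{definition}

\begin{lemma}
\label{lem:tangled}
For every active vertex $u$, only $O(m^{r-2})$ tangled subsets of $V'$ contain a copy of $u$.
\end{lemma}

\begin{proof}
Such a set avoids $D$ and contains a free pair, for which there are $O(m)$ choices. If its size is less than $r$, there are $O(m^{r-3})$ choices for the rest. If its size is $r$, there are $O(m)$ choices for a second, disjoint free pair and $O(m^{r-4})$ for the rest.
\end{proof}

\begin{lemma}
\label{lem:support}
Let $S\subseteq V$ be an $r$-set that is not a chain. There are a tangled set $T_S\subseteq S$ and a $\{0,1\}$-valued function $\phi_S$ of the order on $T_S$ such that an order of $S$ respecting $\prec$ satisfies $c(S)$ if and only if $\phi_S=1$.
\end{lemma}

\begin{proof}
An order of $S$ that respects $\prec$ is determined by its restriction to the core. So we are done if the core is tangled. Otherwise the free pairs of $S$ pairwise intersect and cover its $r\ge4$ vertices. They then form a star with some center $x$, and $S\setminus\{x\}$ is a chain.

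Consider the positions of $x$ in this chain that satisfy $c(S)$. For $r$-TFAST there is at most one. For $r$-BIT they are the first position, the last position, all interior positions, or none. In each case satisfaction is decided by comparing $x$ with two vertices $y,y'$ of the chain, and we take $T_S=\{x,y,y'\}$. On orders of $T_S$ that do not respect $\prec$, we always set $\phi_S=0$.
\end{proof}

\noindent\textbf{Images.} List each $r$-set $S\subseteq V$ in the order $\sigma$. Its \emph{type} $j\in\{0,\dots,q-1\}$ describes $c(S)$ relative to this list. Two sets that are not chains are \emph{parallel} if they have the same type and, for every $i$, their $i$th vertices are equal or in the same group. We choose the same pair $(T_S,\phi_S)$ for parallel sets. Such sets have at most $r-2$ passive vertices, so a parallel class has at most $\lambda^{r-2}$ members.

Each $S$ that is not a chain has $q$ \emph{images} in $V'$, and each image carries the constraint $c(S)$ with its vertices replaced as follows. If the $i$th vertex of $S$ is passive, it goes to vertex number $jr+i$ in the chain of its group, where $j$ is the type of $S$. An active vertex outside $T_S$ goes to its first copy. The set $T_S$ goes to one of its transversals, called the \emph{support} of the image. This replacement preserves $\prec$.

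To choose the supports, fix a pair $(T,\phi)$. List all images of sets $S$ with $(T_S,\phi_S)=(T,\phi)$, so that those from one parallel class are consecutive. Assign the $b^{|T|}$ transversals of $T$ to this list cyclically. This divides the list into \emph{complete rounds}, which use every transversal once, and at most one \emph{incomplete round}.

All images are distinct $r$-sets. Indeed, an image determines the active vertices of $S$. If $S$ has passive vertices, the image also determines their groups, their indices and the type of $S$. So it determines the parallel class. One class has at most $q\lambda^{r-2}\le b^{|T|}$ images, and these receive different supports. \\

\noindent\textbf{Constraints.} Besides the images, the instance $R'$ on $V'$ has the following constraints.

\begin{enumerate}[(i)]
\item Each chain gets its standard constraint.

\item An $r$-set that is not an image and has at most one comparable pair is \emph{balanced}. It is tangled, and it is its own support. If it contains two copies of one vertex, its constraint selects these two ($r$-BIT) or inverts them ($r$-TFAST). Otherwise it is a transversal of an $r$-set $S\subseteq V$. Exactly $b^r-q$ transversals of $S$ are not images, and on these we use the $q$ possible constraints on $S$ equally often.

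\item Call the balanced constraints and the images in incomplete rounds \emph{residual}. For a free pair $\{u,v\}$ of $V$, let $g_{uv}$ be the number of residual constraints whose support contains a copy of $u$ and a copy of $v$. Choose $g_{uv}$ different chains $z_1\prec\dots\prec z_{r-2}$ in $D$. For each of them use the \emph{glue} constraints $P(u^b,v^1,z_1,\dots,z_{r-2})$ and $P(v^b,u^1,z_1,\dots,z_{r-2})$.

\item Every remaining $r$-set has at least two comparable pairs, and gets a \emph{dead} constraint, which no order respecting $\prec$ satisfies. For $r$-TFAST, invert a comparable pair. For $r$-BIT, the set has two non-maximal elements or two non-minimal elements; select these.
\end{enumerate}

A tangled set supports $O(1)$ residual constraints: at most one image for each function $\phi$, and at most one balanced constraint. By Lemma~\ref{lem:tangled}, the copies of an active vertex $u$ meet the supports of $O(m^{r-2})$ residual constraints, and so
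\begin{equation}
\label{eq:glue}
\sum_v g_{uv}=O(m^{r-2}).
\end{equation}
In particular, $D$ has enough chains for (iii) when $C$ is large. \\

\noindent\textbf{Scores.} Given an order $\rho$ of the copies, we give a \emph{score} to each constraint of $R'$ that is not on a chain. An image of $S$ scores the value of $\phi_S$ on the order of its support. A balanced constraint scores $1$ if it is satisfied. A glue constraint scores $1$ if its first argument precedes its second. All other scores are $0$. Let $\score(\rho)$ be the total. If $\rho$ is a ranking of $V'$, then a constraint containing no pair of $X(\rho)$ scores $1$ exactly when it is satisfied.

For an arbitrary order $\tau$ of the active vertices, let $\hat\tau$ be obtained by replacing each $u$ with $u^1,\dots,u^b$. Let $\Phi(\tau)=\sum_S\phi_S(\tau)$, summed over the $r$-sets of $V$ that are not chains. Under $\hat\tau$, the glue constraints of $\{u,v\}$ score $g_{uv}$ in total. The balanced transversals of a set $S$ score $b^r/q-1$ in total, and the other balanced constraints score $0$. Therefore
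\begin{equation}
\label{eq:score}
\score(\hat\tau)=B+q\,\Phi(\tau)
\end{equation}
for an integer $B$ that is easy to compute and does not depend on $\tau$.

\subsubsection{Kernelization algorithm}

Let $M$ be the number of $r$-sets of $V$ that are not chains, plus the number of chains violated by $\sigma$ in $R$. Let $M'$ be the number of $r$-sets of $V'$ that are not chains. Put $\Delta=M'-B-qM$, and write $\cost'$ for costs in $R'$.

\begin{polyrule}
\label{rule:replace}
Replace $(R,k)$ by $(R',\Delta+qk)$.
\end{polyrule}

\begin{lemma}
\label{lem:sound}
If $C$ is large enough, then $\opt(R')=\Delta+q\,\opt(R)$. Hence Rule~\ref{rule:replace} is sound. It also lifts solutions.
\end{lemma}

\begin{proof}
Let $\pi$ be an extension on $V$, inducing $\tau$ on the active vertices. Then $\cost(\pi)=M-\Phi(\tau)$. Let $\pi'$ be the extension on $V'$ that induces $\hat\tau$. By~\eqref{eq:score},
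\begin{equation}
\label{eq:forward}
\cost'(\pi')=M'-\score(\hat\tau)=\Delta+q\,\cost(\pi).
\end{equation}
Some optimal ranking of $R$ is an extension, so $\opt(R')\le\Delta+q\,\opt(R)$.

Conversely, let $\rho$ be any ranking of $V'$. We may assume that it is oriented. Let $X=X(\rho)$. Choose one copy of each active vertex, uniformly and independently, and let $\tau$ be the order that $\rho$ induces on the active vertices through these copies.

\begin{claim}
\label{claim:round}
We have $\score(\rho)\le\mathbb E[\score(\hat\tau)]+O(|X|m^{r-2})$.
\end{claim}

\begin{proofclaim}
A complete round for $(T,\phi)$ scores $b^{|T|}\,\mathbb E[\phi(\tau)]$ under $\rho$, which is also its expected score under $\hat\tau$. We compare the residual and glue constraints for each fixed outcome of the random choice.

Call an active vertex \emph{spoiled} if one of its copies lies in a pair of $X$. There are at most $2|X|$ spoiled vertices. We discard their glue constraints, and the residual constraints whose supports meet their copies. By~\eqref{eq:glue} and the sentence preceding it, these number $O(|X|m^{r-2})$.

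Let $u$ and $v$ be unspoiled. If they are comparable, or if $\rho$ puts $u^b$ before $v^1$ or $v^b$ before $u^1$, then $\rho$ and $\hat\tau$ agree on all copies of $u$ and $v$. Otherwise call $\{u,v\}$ \emph{mixed}. The glue constraints of a mixed pair score $0$ under $\rho$ and $g_{uv}$ under $\hat\tau$. A remaining residual constraint can change its score only if its support contains copies of both vertices of a mixed pair. By the definition of $g_{uv}$, the gain on the glue constraints pays for all such changes.
\end{proofclaim}

The order $\tau$ need not respect $\prec$. Let $x(\tau)$ be the number of comparable pairs that it inverts, so that $\mathbb E[x(\tau)]\le|X|/b^2$. Define a ranking $\pi_\tau$ of $V$ from $\sigma$ by reordering each maximal interval of active vertices according to $\tau$. Vertices in different intervals are comparable, since a passive vertex separates them. So if an $r$-set contains none of the $x(\tau)$ inverted pairs, then $\pi_\tau$ respects $\prec$ on it and agrees with $\tau$ on its active vertices. Therefore $\cost(\pi_\tau)\le M-\Phi(\tau)+x(\tau)n^{r-2}$. With~\eqref{eq:b}, this gives
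\begin{equation}
\label{eq:back}
q\,\mathbb E[\Phi(\tau)]\le qM-q\,\mathbb E[\cost(\pi_\tau)]+|X|m^{r-2}.
\end{equation}

An $r$-set of $V'$ that contains a given comparable pair and is not a chain must contain a copy outside that pair. So score and satisfaction under $\rho$ differ on $O(|X|mN^{r-3})$ constraints. For large $C$, Lemma~\ref{lem:rigid} applies to $V'$. Using Claim~\ref{claim:round}, \eqref{eq:score} and~\eqref{eq:back}, we obtain
\begin{align*}
\cost'(\rho)&\ge\gamma|X|N^{r-2}+M'-\score(\rho)-O(|X|mN^{r-3})\\
&\ge\Delta+q\,\mathbb E[\cost(\pi_\tau)]+|X|N^{r-3}\big(\gamma N-O(m)\big).
\end{align*}
Since $N\ge Cm$, the last term is non-negative for large $C$. Thus $\cost'(\rho)\ge\Delta+q\,\opt(R)$.

Finally, if $\cost'(\rho)\le\Delta+qk$, then $\mathbb E[\cost(\pi_\tau)]\le k$. Whether $\pi_\tau$ satisfies a given constraint depends on at most $r$ of the random choices. The method of conditional expectations therefore finds a solution of $(R,k)$ in polynomial time.
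\end{proof}

\begin{theorem}
\label{thm:kernel}
For every fixed $r\ge4$, $r$-BIT and $r$-TFAST have kernels with $O(k^{1/(r-1)})$ vertices and parameter $k'=O(k)$. These kernels lift solutions.
\end{theorem}

\begin{proof}
Let $\sigma$ be the cheapest ranking in the list of Theorem~\ref{thm:KS}. If $\cost(\sigma)\le k$ or $\cost(\sigma)>2k$, the instance is solved and we output a trivial one. So assume $k<\cost(\sigma)\le2k$. Let $C_1\ge1/\delta$ be given by Lemma~\ref{lem:free} for $C_0=4/\gamma$. If $n<C_1m$, we output the instance unchanged.

Otherwise, view $\sigma$ as a partial order with no free pair, and let $\pi$ be an oriented optimal ranking. On each $r$-set, the standard constraint is the only one that $\sigma$ satisfies. So wherever $\pi$ violates the standard constraint, $\sigma$ or $\pi$ violates the constraint of $R$. This happens on at most $4k$ sets. By Lemma~\ref{lem:rigid}, $\pi$ is at distance at most $C_0t$ from $\sigma$.

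Lemma~\ref{lem:free} now gives a partial order with $e=O(t)$ free pairs, extended by $\sigma$ and $\pi$. If $e=0$, then $\sigma$ is optimal and the answer is \textsc{No}. Otherwise we apply Rule~\ref{rule:replace}, which takes polynomial time, and answer \textsc{No} if $k'=\Delta+qk$ is negative. This is correct by Lemma~\ref{lem:sound}, and $R'$ has $N=O(m)$ vertices. By~\eqref{eq:forward},
$$k'<\Delta+q\,\cost(\sigma)\le M'\le b^2eN^{r-2}=O(m^{r-1})=O(k). \qedhere$$
\end{proof}

\begin{corollary}
Assume SH and fix $r\ge4$. Each of $r$-BIT and $r$-TFAST has a kernel with $O(k^\alpha)$ vertices if and only if $\alpha\ge1/(r-1)$. The same holds if one requires $k'=O(k)$.
\end{corollary}

\section{Conclusion}

For $r\ge4$ and under SH, the best exponent of $k$ in a running time $2^{O(k^\alpha)}n^{O(1)}$ is $1/(r-1)$ for every weakly fragile dense ranking $r$-CSP. It is also the best exponent for the number of vertices in a kernel for $r$-BIT or $r$-TFAST.

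Three questions remain. First, can these two kernels be made to satisfy $k'\le k$? Lemma~\ref{lem:free} leaves no free pair when $k/n^{r-2}$ is small enough, so under SH the exponent for such kernels lies between $1/(r-1)$ and $1/(r-2)$. Second, does Theorem~\ref{thm:kernel} hold for all weakly fragile problems? Third, our reduction needs a constraint that reads two disjoint comparisons. It therefore does not cover \textsc{Dense Betweenness} with $r=3$, or the \textsc{$r$-Dense Feedback Arc Set} problem of~\cite{Per12}, in which a constraint only selects its last vertex. We do not determine their optimal exponents.

\end{document}
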